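# ON THE CONVEX HULL OF THE UNION OF CAPACITATED NETWORK POLYHEDRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas showed that the convex hull of a union of uncapacitated network polyhedra with a common source has a description of linear size. We show that unit capacities destroy this property, already for flows of value two in acyclic digraphs. With $t$ sinks and $m$ arcs, the general disjunctive formulation has $2tm$ inequalities. We construct examples for which every extended formulation needs $\Omega(tm)$ inequalities if $t\le\sqrt m$, and at least $tm^{1-\varepsilon}$ for any $t\le m$, fixed $\varepsilon>0$ and large $m$. As an application, the convex hull of the two terminal Steiner trees of an acyclic digraph on $\nu$ nodes needs $\Theta(\nu^3)$ inequalities in the worst case. By contrast, the formulation of Ball, Liu and Pulleyblank, which lets the paths of a tree overlap, is linear in the size of the graph.

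## 1. The Result

Let $G=(V,E)$ be an acyclic digraph with node-arc incidence matrix $A$, a source $s$, and a set $T$ of $t$ sinks. Consider the polytopes

$$P_v:=\{x\in\mathbb R^E \mid Ax=2(e_s-e_v),\ 0\le x\le 1\},\qquad v\in T,$$

assumed nonempty, and let $C:=\operatorname{conv}\bigcup(P_v: v\in T)$. The vertices of $P_v$ are the incidence vectors of pairs of arc-disjoint paths from $s$ to $v$. We write $\operatorname{xc}(P)$ for the least number of inequalities in a linear system whose solution set projects onto the polyhedron $P$. Equations are not counted.

By the general theorem on unions of polyhedra [1], $C$ is the projection of

$$(1)\qquad x=\sum_{v\in T}x^v,\qquad \sum_{v\in T}\lambda_v=1,\qquad Ax^v=2\lambda_v(e_s-e_v),\quad 0\le x^v\le\lambda_v\mathbf 1\quad (v\in T).$$

Thus $\operatorname{xc}(C)\le 2t|E|$.

Jeroslow [7] and Blair [4] studied when the $t$ copies of the variables in such a system can be merged. Balas [2, Theorem 2] proved that they can be for network polyhedra with a common source and no upper bounds, so that $|E|+t$ inequalities suffice. In an acyclic digraph, unit upper bounds are redundant for flows of value one. Value two is therefore the first case in which to ask whether this saving survives capacities, perhaps through a different system. There is reason to hope so: for nonnegative costs, Suurballe and Tarjan [11] minimize over all the $P_v$ together in time $O(|E|\log|V|)$.

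The closest lower bounds concern other questions. Conforti, Di Summa and Faenza [5] showed that a polynomial-size formulation for the hull of two general polytopes may need linearly many additional variables. Pelleriti and Pokutta [9] proved a near-cubic bound for the spanning tree polytope, over which optimization also takes nearly linear time. We know of no earlier superlinear bound for $C$. We show that (1) is optimal up to a constant factor when $t=O(\sqrt{|E|})$.

**Theorem 1.** *For all integers $1\le t\le n$ there is an acyclic digraph with $t$ sinks, at most $11n+1$ nodes and at most $30n^2$ arcs, for which*

$$\operatorname{xc}(C)\ \ge\ \frac{tn^2}{144}-1 .$$

*The same bound holds for the dominant $C+\mathbb R^E_+$.*

The proof rests on three lemmas, the first due to Yannakakis [12]. Given a list of points of a polyhedron and a list of valid inequalities, a *rectangle* is a product $R\times U$ of a set of points and a set of inequalities in which every pair has positive slack.

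**Lemma 2.** *For any such lists for a polyhedron $P$, the pairs with positive slack can be covered by $\operatorname{xc}(P)+1$ rectangles.*

*Proof.* Lift each point to a smallest formulation. By Farkas' lemma, the slack of a valid inequality is a nonnegative constant plus a nonnegative combination of the slacks of the formulation. The supports of these $\operatorname{xc}(P)+1$ terms are rectangles. ∥

We will construct an acyclic digraph $H$ in which no arc leaves a sink and no arc joins $s$ to a sink. Let $D(H)$ be the convex hull of the incidence vectors of pairs of paths from $s$ to a common sink that share no interior node. The digraph $G$ arises from $H$ by splitting each node other than $s$ and the sinks into an entrance and an exit, joined by one arc. The pairs defining $D(H)$ then correspond exactly to those defining $C$.

Let $S$ be a node set of $H$ with $s\notin S$, and let $g\in S\setminus T$ be a node, called the *gate*. Let $E(S,g)$ be the set of arcs with tail outside $S$ and head in $S\setminus\{g\}$, and let $\delta^-(v)$ be the set of arcs with head $v$. Then

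$$(2)\qquad x(E(S,g))+\tfrac12\sum_{v\in T\setminus S}x(\delta^-(v))\ \ge\ 1$$

is valid for $D(H)$. Indeed, if the sink of a pair is outside $S$, the second term is 1. Otherwise both paths enter $S$, and one of them avoids $g$. Since (2) has nonnegative coefficients, it is valid for $C$ and its dominant too. So a lower bound on rectangle covers for (2) applies to all three polyhedra.

The first part of $H$ is a *ladder*, whose purpose is to conceal which of the two paths passed through the gate. Let $\Gamma:=\{1,2\}\times\{0,1\}$. A letter $a=(c,b)\in\Gamma$ has *column* $c$ and *bit* $b$, and we put $\bar a:=(c,1-b)$. For $i=1,\dots,n$, *rung* $i$ consists of the four nodes $(i,a)$, $a\in\Gamma$. There are arcs from $s$ to every node of rung 1, and from every node of rung $i$ to every node of rung $i+1$. A word $w\in\Gamma^i$ defines the path $s,(1,w_1),\dots,(i,w_i)$. The paths of $w$ and $\bar w:=(\bar w_1,\dots,\bar w_i)$ share only $s$.

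Fix a letter $\gamma$. Let $\mathcal L_j$ be the family of the $4^{n-j}$ sets that consist of the gate $(j,\gamma)$ and, for each $k>j$ and each column $c$, exactly one of the nodes $(k,(c,0))$, $(k,(c,1))$. A word $w\in\Gamma^i$ *follows* $L\in\mathcal L_j$ if $j\le i$ and $(k,w_k)\in L$ for $j\le k\le i$. In that case the path of $w$ enters $L$ at the gate and stays there, while the path of $\bar w$ misses $L$.

The remaining nodes of $H$ form a set $W$, partitioned into $W_1,W_2,W_3,W_4$, with $T\subseteq W_3$. The sets $W_1$ and $W_4$ may be empty. For each rung we will specify a family of *routes*. A route from rung $i$ consists of two paths in $W$ that share only their last node, a sink, such that:

- the first path passes through $W_1,W_2,W_3$ in this order, and meets $W_2$;
- the second path lies in $W_4$ except for its last node;
- every node of rung $i$ has an arc to the initial node of each path.

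All routes will have the same number $h$ of nodes. A set $Y\subseteq W$ has *pattern* $(y_1,y_2,y_3,y_4)\in\{0,1\}^4$ on a route if, for each $k$, its indicator equals $y_k$ at all nodes of the route in $W_k$.

For $w\in\Gamma^i$ and a route $\rho$ from rung $i$, let $(w,\rho)$ denote the point of $D(H)$ obtained by continuing the path of $w$ along the first path of $\rho$, and that of $\bar w$ along the second. For $L\in\mathcal L_j$ and $Y\subseteq W$, let $(L,Y)$ denote inequality (2) with $S=L\cup Y$ and $g=(j,\gamma)$. These are our two lists.

**Lemma 3.** *The slack of $(L,Y)$ at $(w,\rho)$ is*

(a) *$(1-y_2)y_3$, if $w$ follows $L$ and $Y$ has pattern $(1,y_2,y_3,0)$ on $\rho$;*

(b) *$0$, if $\bar w$ follows $L$ and $Y$ has pattern $(0,0,1,1)$ on $\rho$.*

*Proof.* In (a), the first path has $(1-y_2)y_3$ arcs in $E(S,g)$, the second has $y_3$, and the second term of (2) equals $1-y_3$. In (b) these three numbers are $1,0,0$. ∥

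Call a pair $((w,\rho),(L,Y))$ *critical* if, for some $i$, we have $w\in\Gamma^i$, $w_i=\gamma$, $L\in\mathcal L_i$, and $Y$ has pattern $(1,0,1,0)$ on $\rho$. Then $w$ follows $L$, so the slack is 1. Give each critical pair the weight $4^{-n}2^{-|W|}$. The total weight is

$$(3)\qquad 2^{-h-2}\sum_{i=1}^n(\text{number of routes from rung } i).$$

We have to bound the weight in one rectangle. The next lemma is a relative of Zakharov's inequality [13] for sets of words without suffix-prefix overlaps. For $z\in\Gamma^n$, write $z^i$ for the prefix of length $i$.

**Lemma 4.** *Let $F$ be a set of words and $\mathcal B\subseteq\bigcup_j\mathcal L_j$, and suppose that $\bar w$ does not follow $L$ for any $w\in F$, $L\in\mathcal B$. Put $b_j:=|\mathcal B\cap\mathcal L_j|/|\mathcal L_j|$ and $J_\theta:=\{j\mid b_j\ge\theta\}$. Divide $\{1,\dots,n\}$ into blocks by cutting immediately before each element of $J_\theta$. Call a block marked by $z\in\Gamma^n$ if it contains an $i$ with $z^i\in F$, and let $N_\theta(z)$ be the number of marked blocks. Then, for uniformly random $z$,*

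$$\int_0^1\mathbb E\,N_\theta(z)\,d\theta\le 9 .$$

*Proof.* Let $B_j$ be the event that $\bar z$ follows some member of $\mathcal B\cap\mathcal L_j$. It depends only on $z_j,\dots,z_n$. We first show that $\Pr(B_j)\ge\sqrt{b_j}/4$.

Regard a member of $\mathcal L_j$ as an array with one bit for each rung $k>j$ and each column. For a sequence of columns $c=(c_k)_{k>j}$, let $\pi(c)$ be the density in $\{0,1\}^{n-j}$ of the projection of $\mathcal B\cap\mathcal L_j$ onto the positions $(k,c_k)$. We have $\bar z_j=\gamma$ with probability $1/4$, and the later columns and bits of $\bar z$ are independent and uniform. Hence $\Pr(B_j)=\frac14\mathbb E_c\,\pi(c)$.

Let $c'$ be the sequence of opposite columns. An array is determined by its projections for $c$ and $c'$, so $b_j\le\pi(c)\pi(c')$. Therefore $\frac12(\pi(c)+\pi(c'))\ge\sqrt{b_j}$, and averaging over $c$ gives the claim.

Now fix $\theta>0$. Every block $I$ except the last is immediately followed by an element $j(I)$ of $J_\theta$. The event $M_I$ that $I$ is marked depends only on the letters before position $j(I)$, so it is independent of $B_{j(I)}$. If $B_{j(I)}$ occurs, then by hypothesis no prefix of $z$ of length at least $j(I)$ lies in $F$, and no later block is marked. Thus the events $M_I\cap B_{j(I)}$ are pairwise disjoint, and

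$$\frac{\sqrt\theta}{4}\sum_{I\text{ not last}}\Pr(M_I)\le 1 .$$

It follows that $\mathbb E N_\theta\le 1+4/\sqrt\theta$, and the integral of this bound is 9. ∥

*Proof of Theorem 1.* Take $W_1=W_4=\emptyset$, $|W_2|=n$ and $W_3=T$. Join every node of every rung to every node of $W$, and every node of $W_2$ to every sink. After splitting there are $10n+t+1$ nodes and

$$4+16(n-1)+4n(n+t)+nt+5n\le30n^2$$

arcs. From each rung there is a route for every $(p,v)\in W_2\times T$, whose first path is $p,v$ and whose second path is the single node $v$. By (3), the total weight is $tn^2/16$. By Lemma 2, it suffices to show that a rectangle $R\times U$ contains weight at most 9. The counting argument is in the spirit of Kaibel and Weltge [8].

Put $R_w:=\{\rho\mid(w,\rho)\in R\}$ and $U_L:=\{Y\mid(L,Y)\in U\}$. For $Z\subseteq W$ define

$$F(Z):=\{w\mid \text{some }(p,v)\in R_w\text{ has }p\notin Z,\ v\in Z\},$$

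$$\mathcal B(Z):=\{L\mid \text{some }Y\in U_L\text{ has }Y\cap W_2\subseteq Z,\ Z\cap T\subseteq Y\}.$$

If $w\in F(Z)$ and $L\in\mathcal B(Z)$, their witnesses satisfy $p\notin Y$ and $v\in Y$. By Lemma 3(b), $\bar w$ does not follow $L$. So Lemma 4 applies to $F(Z)$ and $\mathcal B(Z)$. Let $a_i$ be the fraction of $\Gamma^i$ that lies in $F(Z)$. Distinct elements of $J_\theta$ lie in distinct blocks, so

$$\sum_i a_ib_i=\int_0^1\sum_{i\in J_\theta}a_i\,d\theta\le\int_0^1\mathbb EN_\theta\,d\theta\le9 .$$

Consequently at most $9\cdot4^n2^{|W|}$ triples $(w,L,Z)$ satisfy

$$(4)\qquad w\in F(Z)\cap\Gamma^i,\qquad L\in\mathcal B(Z)\cap\mathcal L_i\qquad\text{for some } i.$$

We map the critical pairs in $R\times U$ injectively to these triples. Fix $w$ and $L$ occurring together in such a pair. Let $W_w\subseteq W_2$ and $T_w\subseteq T$ be the sets of nodes used by the routes in $R_w$. Since $w$ follows $L$, Lemma 3(a) shows that every $Y\in U_L$ misses $W_w$ and contains $T_w$. For $(p,v)\in R_w$ and $Y\in U_L$, set

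$$Z:=\big(Y\cup(W_w\setminus\{p\})\big)\setminus(T_w\setminus\{v\}).$$

Then (4) holds, with witnesses $(p,v)$ and $Y$. Moreover, $p$ is the only node of $W_w$ outside $Z$, $v$ is the only node of $T_w$ in $Z$, and $Y=(Z\setminus W_w)\cup T_w$. The map is therefore injective, and the rectangle contains weight at most 9. ∥

Theorem 1 can also be read as a statement about systems without upper bounds. Replace each arc $(a,b)$ by a new node of demand 1 with arcs from $a$ and from $b$, and add 1 to the supply of $b$. Then $P_v$ takes the form $\{x\ge0\mid A'x=d^0+2(e_s-e_v)\}$, where $A'$ is a node-arc incidence matrix and $d^0$ does not depend on $v$. Thus the saving in [2, Theorem 2] can be lost by adding one integer vector to all the right hand sides.

## 2. An Extension: Sparse Networks

Theorem 1 covers up to about $\sqrt{|E|}$ sinks. The same ladder, with longer routes, gives a nearly tight bound for up to $|E|$ sinks.

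**Theorem 5.** *For every $\varepsilon>0$, every sufficiently large $m$ and every $1\le t\le m$, there is an acyclic digraph with at most $m$ arcs and at most $t$ sinks for which $\operatorname{xc}(C)\ge t\,m^{1-\varepsilon}$. The same statement holds for the dominant of $C$.*

Fix an integer $r\ge2$, let $q$ be large, and put $n:=q^r$. Identify the $n$ rungs with the words in $\{1,\dots,q\}^r$. Let $W$ consist of the nodes $(k,u)$, where $k\in\{1,\dots,4r-1\}$ is the *layer* and $u\in\{1,\dots,q\}^r$. The sets $W_1,W_2,W_3,W_4$ comprise the layers in

$$[1,r-1],\qquad[r,2r-1],\qquad[2r,3r],\qquad[3r+1,4r-1],$$

respectively. The sinks are the $n$ nodes of layer $3r$.

For $\xi\in\{1,\dots,q\}^{4r}$, with indices taken modulo $4r$, let $\xi[k]:=(\xi_k,\dots,\xi_{k+r-1})$ be its $k$-th *window*. Each $\xi$ gives a route from rung $\xi[0]$. Its first path visits the nodes $(k,\xi[k])$ for $k=1,\dots,3r$, and its second path visits them for $k=4r-1,\dots,3r$. Besides the ladder, $H$ has just the arcs that these routes require. It is acyclic. Since consecutive windows share $r-1$ letters, both $H$ and $G$ have $O(rq^{r+1})$ arcs.

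There are $n^4$ routes, each with $h=4r-1$ nodes, and every node of $W$ lies on $n^3$ of them. We identify a route with its node set. Two further counts will be needed.

(i) For $p\in W_2$, exactly $n^2$ routes from a given rung contain $p$.

(ii) Let $o\in W_1\cup W_4$, $p\in W_2$ and $p'\in W_3$. Of the routes from a given rung that contain $o$, a fraction at most $1/n$ contain both $p$ and $p'$.

For (i), the window of $p$ is disjoint from window 0. For (ii), if $o\in W_1$, then window 0 and the window of $o$ lie in positions $[0,2r-2]$, while that of $p'$ lies in $[2r,4r-1]$. If $o\in W_4$, the first two lie in $[3r+1,4r-1]\cup[0,r-1]$, while that of $p$ lies in $[r,3r-2]$.

Put $\kappa:=\lceil6\cdot2^h\ln n\rceil$, so that $(1-2^{-h})^\kappa\le n^{-6}$. An *open sunflower* is a collection of $\kappa$ distinct routes whose pairwise intersections all equal one set $K$, where $K$ misses $W_2$ or misses $W_3$. The next lemma is the branching argument of Erdős and Rado [6]. The idea of removing sunflowers at a small probabilistic cost comes from Razborov [10].

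**Lemma 6.** *If a family of routes has no open sunflower, there is a set of at most $(h\kappa)^h$ pairs in $W_2\times W_3$ such that every route in the family contains one of them.*

*Proof.* Let $K$ miss $W_2$ or $W_3$. For the members $\rho\supseteq K$ of the family, the sets $\rho\setminus K$ are nonempty. A maximal disjoint collection of them has fewer than $\kappa$ members. Its union $X$ has fewer than $h\kappa$ nodes and meets all of them.

Start with $K=\emptyset$. In each round, replace every set $K$ that misses $W_2$ or $W_3$ by the sets $K\cup\{u\}$, $u\in X$. Every member of the family always contains one of the current sets, and every set produced lies in a route. After at most $h$ rounds there are at most $(h\kappa)^h$ sets, each meeting both $W_2$ and $W_3$. Choose a pair from each. ∥

*Proof of Theorem 5.* Let $R\times U$ be a rectangle, and define $R_w$ as before. Throughout, $Y\subseteq W$ and $z\in\Gamma^n$ are independent and uniform.

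*Step 1: removing sunflowers.* Suppose $\rho$ belongs to an open sunflower in $R_w$, with kernel $K$, and that $((w,\rho),(L,Y))$ is a critical pair in the rectangle. If $K$ misses $W_2$, then $Y$ agrees on $K$ with the pattern $(1,1,1,0)$. By Lemma 3(a), it cannot have this pattern on any member $\rho'$ of the sunflower. So it disagrees with the pattern on each of the $\kappa$ disjoint sets $\rho'\setminus K$. This has probability at most $(1-2^{-h})^\kappa\le n^{-6}$. If $K$ misses $W_3$, the same argument applies with $(1,0,0,0)$.

All such critical pairs together have weight at most $n^4n^{-6}\le1$. Delete from $R$ every point $(w,\rho)$ such that $\rho$ belongs to an open sunflower in $R_w$. Lemma 6 now applies to every $R_w$.

Put $R(z):=\bigcup_iR_{z^i}$ and $\Delta:=(h\kappa)^hn^2$. By Lemma 6 and (i), $R(z)$ has at most $\Delta$ routes from any one rung. By Lemma 6 and (ii), summed over the rungs, each node of $W_1\cup W_4$ lies on at most $(h\kappa)^hn^3/n=\Delta$ routes of $R(z)$.

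*Step 2: finding reversed routes.* Call a route of $R(z)$ *live* if its nodes in $W_2$ are outside $Y$ and its nodes in $W_3$ are in $Y$. Call it *reversed* if $Y$ has pattern $(0,0,1,1)$ on it. Call $(z,Y)$ *good* if every interval of rungs with at least $h\kappa\Delta$ live routes has a reversed route.

Condition on $z$ and $Y\cap(W_2\cup W_3)$, which determine the live routes. From $h\kappa\Delta$ live routes we can greedily select $\kappa$ that are pairwise disjoint in $W_1\cup W_4$, since each choice eliminates at most $h\Delta$. These are reversed independently, each with probability at least $2^{-h}$. There are at most $n^2$ intervals, so $(z,Y)$ fails to be good with probability at most $n^{-4}$.

*Step 3: using the ladder.* For fixed $Y$, let $F$ be the set of words $w$ such that $Y$ has pattern $(0,0,1,1)$ on some route of $R_w$. Let $\mathcal B:=\{L\mid(L,Y)\in U\}$. By Lemma 3(b), these satisfy the hypothesis of Lemma 4, whose notation we adopt. Let $\ell_i$ be the number of live routes of $R(z)$ from rung $i$. The weight remaining in the rectangle is at most

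$$(5)\qquad \mathbb E\sum_ib_i\ell_i=\mathbb E\int_0^1\sum_{i\in J_\theta}\ell_i\,d\theta .$$

Since $\sum_i\ell_i\le n^4$, the outcomes that are not good contribute at most 1.

Let $(z,Y)$ be good. Each marked block contains at most one element of $J_\theta$, which contributes at most $\Delta$ to the inner sum. The unmarked blocks form at most $N_\theta+1$ intervals of rungs. These have no reversed routes, so each has fewer than $h\kappa\Delta$ live routes. Hence

$$\sum_{i\in J_\theta}\ell_i\le N_\theta\Delta+(N_\theta+1)h\kappa\Delta\le2h\kappa\Delta\,(N_\theta+1).$$

By Lemma 4, applied for each $Y$, (5) is at most $20h\kappa\Delta+1$.

Thus the original rectangle contains weight at most $20(h\kappa)^{4r}n^2+2$. By (3), the total weight is $2^{-h-2}n^4$. For large $q$, Lemma 2 shows that each of $D(H)$, $C$ and $C+\mathbb R_+^E$ satisfies

$$(6)\qquad \operatorname{xc}\ \ge\ c_r\,\frac{n^2}{(\ln n)^{4r}},$$

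where $c_r>0$ depends only on $r$.

*Step 4: choosing the parameters.* Take $r\ge2$ with $2/(r+1)<\varepsilon$, and take $q=\Theta_r(m^{1/(r+1)})$ such that $G$ has at most $m$ arcs. Then $n=\Theta_r(m^{r/(r+1)})$. If $t\ge n$, keep all $n$ sinks. For large $m$, the bound (6) exceeds $m^{2-\varepsilon}\ge tm^{1-\varepsilon}$.

If $t<n$, partition the sinks into at most $2n/t$ groups of size at most $t$, and let $C_k$ be the hull for the $k$-th group. By [1], $\operatorname{xc}(C)\le\sum_k(\operatorname{xc}(C_k)+1)$. So some group has

$$\operatorname{xc}(C_k)\ge \frac{c_r\,tn}{2(\ln n)^{4r}}-1\ge tm^{1-\varepsilon}$$

for large $m$. The same argument applies to the dominants, which share their recession cone. ∥

## 3. An Application: Two Terminal Steiner Tree Polytopes

Let $G=(V,E)$ be an acyclic digraph without isolated nodes, with a root $\sigma$ and two terminals $\tau_1,\tau_2$. A *two terminal Steiner tree* is an arborescence rooted at $\sigma$ that contains both terminals and has no other leaves. It consists of a path from $\sigma$ to some node $v$ and paths from $v$ to the terminals, the three having only $v$ in common. If they are allowed to overlap, the result is a *Steiner net*, whose arcs are counted with multiplicity.

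Ball, Liu and Pulleyblank [3] described the convex hull of the nets with $3|E|+|V|$ inequalities, and Balas [2, Theorem 4] derived this from his result on unions. This suffices for nonnegative costs. With negative costs, as noted in [2], an optimal net need not be a tree. One might try to repair the formulation so that it describes $ST(G)$, the convex hull of the incidence vectors of the trees themselves. In the worst case this requires essentially a separate copy of the network for every branch node.

**Theorem 7.** *For acyclic $G$ we have $\operatorname{xc}(ST(G))=O(|V||E|)$. The largest value of $\operatorname{xc}(ST(G))$ is $\Theta(\nu^3)$ over acyclic digraphs with at most $\nu$ nodes, and $m^{2-o(1)}$ over those with at most $m$ arcs.*

*Proof.* For $v\in V$, consider the vectors $x'+x''$ with

$$Ax'=e_\sigma-e_v,\qquad Ax''=2e_v-e_{\tau_1}-e_{\tau_2},\qquad x',x''\ge0,\qquad x''(\delta^-(u))\le1\quad(u\in V).$$

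The system for $x'$ defines a path polytope. The system for $x''$ defines a flow polytope with node capacities, which is integral. Its vertices are the pairs of paths from $v$ to the terminals that share only $v$. Since $G$ is acyclic, a path ending at $v$ meets these only in $v$. So the vectors $x'+x''$ form the convex hull of the trees with branch node $v$. Applying [1] to those of these polytopes that are nonempty gives the upper bounds.

For the lower bounds, take either of the digraphs $H$ constructed above and reverse all its arcs. Replace $s$ by two terminals, each entered from all four nodes of rung 1. Add a root $\sigma$ with an arc to every node of $T$. The resulting digraph $H'$ is acyclic, and has two more nodes and $|T|+4$ more arcs than $H$.

In $H'$ the nodes of $T$ are entered only from $\sigma$. Hence every Steiner tree has at least one arc leaving $\sigma$ and at most two arcs leaving $T$. Consider the face of $ST(H')$ on which both bounds are attained. Its vertices consist of an arc $(\sigma,v)$, $v\in T$, and two paths from $v$ to the terminals that share only $v$.

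Drop the coordinates of the arcs leaving $\sigma$, and add together the coordinates of the two copies of each arc formerly at $s$. This linear map takes the face onto $D(H)$. Neither passing to a face nor taking a linear image increases $\operatorname{xc}$, so

$$\operatorname{xc}(ST(H'))\ge\operatorname{xc}(D(H)).$$

For the digraph in the proof of Theorem 1 with $t=n$, $H'$ has $6n+3$ nodes and the right hand side is at least $n^3/144-1$. For the digraph of Section 2, $H'$ has $O(rn^{1+1/r})$ arcs and (6) applies. Since $r$ is arbitrary, this gives $m^{2-o(1)}$. ∥

Unlike Theorems 1 and 5, the lower bounds of Theorem 7 do not carry over to the dominant, which trees and nets have in common. We leave open whether the loss of a factor $m^{\varepsilon}$ in Theorem 5 can be avoided when $t$ is much larger than $\sqrt m$.
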